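# Why a Market-Tested Royalty Need Not Be FRAND: Chip Leverage, Hidden Rebates, and the Equilibrium Surcharge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qualcomm defended its royalty as one the market had accepted. Yi (2026) suggests that its "No-License, No-Chips" policy and selective "chip incentive funds" produced that acceptance, but he takes the resulting surcharge as given. I derive it. Qualcomm makes take-it-or-leave-it offers to a long sequence of non-competing handset makers. A court, which cannot see the funds, sets disputed royalties from past licenses and noisy evidence in the case at hand. It may use any *accurate* rule, meaning one whose mean squared error vanishes when licenses are signed at the rates it would award. Without chip leverage, one such rule and a fixed penalty on funds enforce the FRAND commitment. With any positive leverage, under every such rule and every fixed penalty, equilibrium royalties converge to Qualcomm's unconstrained optimum, provided the court cannot exclude that rate in advance. I then determine the best a court can do when its total squared error $M$ over $N$ licenses grows faster than $\log N$ and more slowly than $N$. With logistic evidence of scale $\sigma$ and leverage $\lambda$, a surcharge $s$ requires asymptotically $(e^{s/\sigma}-1)M/\lambda^2$ funds. This yields the limiting surcharge under a rule that minimizes Qualcomm's profit, and a necessary and sufficient condition for enforcement.

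## 1. Introduction

Qualcomm committed to license its standard-essential patents on fair, reasonable, and non-discriminatory (FRAND) terms. In *FTC v. Qualcomm*,[1] the district court found that it charged more by withholding modem chips from unlicensed handset makers, a policy known as "No-License, No-Chips" (NLNC). Qualcomm's appeal offered two economic answers. The first was that a royalty paid on every handset cannot distort chip choice. The second was that there was no surcharge to begin with, because an established royalty is the best evidence of a reasonable one.

Yi (2026) rebuts the first answer in an equilibrium model with an exogenous surcharge. About the second he offers a conjecture. Qualcomm paid "chip incentive funds" to selected customers, and Yi suggests that these bought licenses which could later be presented as a market test of the rate. His Section 7 leaves the formal analysis open.

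Much depends on it. A handset maker can ask a court to set the royalty, at the cost of an interruption in chip supply. If that cost is $\lambda$ per handset, it seems that the surcharge should be about $\lambda$, so that modest chip power does modest harm. It also seems that a court which understands the problem should be able to read past licenses in a way that corrects for it.

This paper shows that both inferences fail for a court that learns accurately from licenses. I impose no functional form or monotonicity on its rule. I require only that it become accurate for a licensor who signs every license at the rate the court would award.

The reasoning is as follows. The evidence in one dispute is noisy, so an accurate court can usually let it move the award only slightly. The court still learns, because these slight movements pass into settlements and accumulate. Chip leverage lets Qualcomm overwrite every movement smaller than $\lambda$ at no cost. A fund is needed only when the evidence swings the award by more than $\lambda$, and each such swing is a substantial error when the licensor is honest. An accurate court therefore forces few funds.

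The paper has three main results, each for a large number of handset makers.

First, with no leverage, an accurate rule and a fixed penalty on funds enforce the FRAND rate (Proposition 1).

Second, with any positive leverage, Qualcomm can reproduce exactly the distribution of licenses that a higher FRAND rate would generate, while paying funds to a vanishing share of its customers (Proposition 2). If the court regards Qualcomm's unconstrained royalty as a possible FRAND rate, every equilibrium converges to that royalty, under every accurate rule and every fixed penalty (Proposition 3). The limiting surcharge does not depend on how small the leverage is.

Third, I solve the court's design problem when it tolerates a total squared error of larger order than $\log N$ and smaller order than $N$. The bound on the number of funds is sharp, including its constant (Proposition 4). For logistic evidence, one rule holds Qualcomm to the lowest attainable limiting profit at every FRAND rate, and the surcharge under that rule solves a single equation (Proposition 5).

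Several parts of the story have precedents. Shapiro and Waehrer (2023) explain how chip leverage produces a surcharge. Schankerman and Scotchmer (2001) identify the circularity between royalties and damages. Masur (2015), Lee and Melamed (2016), and Hovenkamp and Masur (2017) argue that reliance on comparable licenses feeds back into, and distorts, those licenses. Aghion and Bolton (1987) and Farrell and Shapiro (2008) give static reasons to compensate a buyer for accepting terms that burden others. Duffie and Dworczak (2021), Frankel and Kartik (2022), Hernando-Veciana (2026), and Lam (2026) design rules for manipulable data in static settings. Here the rule also sets the threat point of each negotiation, and so determines what it costs to manipulate the next observation.

The idea that a good learner can be steered cheaply by simulating another environment appears in work on attacks on bandit algorithms (Jun et al. 2018; Liu and Shroff 2019). It is related to the constrained risk inequality of Brown and Low (1996). To my knowledge, the discontinuity at zero leverage, the exact trade-off between accuracy and the number of funds, and the resulting equilibrium surcharge are new.

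Section 2 presents the model. Section 3 treats the case without NLNC, and Section 4 the case with it. Section 5 finds the best rule. Section 6 considers evidence gathered outside the licensing process, and Section 7 concludes. Proofs are in the Appendix.

[1] 411 F. Supp. 3d 658 (N.D. Cal. 2019), *rev'd and vacated*, 969 F.3d 974 (9th Cir. 2020). For the record on incentive funds and the established-royalty argument, see Yi (2026, notes 11 and 42).

## 2. The Model

There are $N$ identical handset makers, each serving its own market. Once a maker's per-handset royalty $r\in[0,R]$ is fixed, Qualcomm and a rival, Intel, compete for its chip purchases as in Yi (2026, Section 5). Let $\Pi(r)$ be Qualcomm's resulting profit from chips and royalties, and $U(r)$ the maker's profit.

Qualcomm knows the FRAND rate $r^F$. The court knows only that it lies in $[r_L,r_H]$. The negotiation with maker $n$ produces a *file* $y_n$ of valuation evidence. Both parties see the file, but the court sees it only at trial. The errors $y_n-r^F$ are independent, with distribution $F$ and variance $\tau^2$. The parameter $\lambda\ge0$ measures chip leverage. I maintain three assumptions.

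*Concave Royalty Profit.* $U$ is strictly decreasing on $[0,R+\lambda]$, and $\Pi$ is twice continuously differentiable with

$$\Pi''<0\text{ on }[0,R],\qquad \Pi'(r^M)=0. \tag{A1}$$

Thus $r^M$ is the royalty Qualcomm would set with no FRAND commitment.

*Binding but Uncertain Commitment.* The commitment binds, and the court cannot exclude $r^M$ in advance:

$$\lambda<r_L\le r^F<r^M\le r_H\le R-\lambda. \tag{A2}$$

*Inconclusive Evidence.*

$$F\text{ has a density }f\text{ that is positive, symmetric about zero, and log-concave.} \tag{A3}$$

Normal and logistic errors satisfy (A3).

The court commits to a *rule*: measurable functions $a_n(y_n,h_n)\in[0,R]$ giving its award if maker $n$ litigates. The *record* $h_n$ lists all earlier rates and the files of any earlier trials. The rule may depend on $N$.

Makers negotiate in order. Qualcomm offers maker $n$ a rate $r_n$ and a lump-sum fund $D_n\ge0$. The fund does not enter the record. If the maker accepts, it earns $U(r_n)+D_n$. Qualcomm earns $\Pi(r_n)-D_n$, less a penalty $\phi\ge0$ if $D_n>0$. The penalty is the expected legal cost of paying a concealed fund.

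If the maker litigates, the recorded rate is $r_n=a_n$, no fund is paid, and Qualcomm earns at most $\Pi(a_n)$. The maker's chip supply is interrupted and it earns $U(a_n+\lambda)$. Makers accept when indifferent. Hence

$$r_n\text{ is accepted without a fund}\iff r_n\le a_n+\lambda, \tag{Eq 2.1}$$

and any rate is accepted with a fund of at most $\bar D\equiv U(0)-U(R)$.

An *equilibrium* is a strategy for Qualcomm, possibly randomized, whose expected total profit is within one dollar of the supremum. This includes every exact optimum and avoids existence questions. Write $K$ for the number of makers who receive funds and

$$S\equiv\frac1N\sum_n r_n-r^F$$

for the average surcharge.

The same doctrine governs patent holders who have no chips to withhold, and the court cannot verify whether a given licensor has leverage. Call licensing *honest* if every maker signs at $r_n=a_n$ with no fund. The *error* of a rule is

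$$M\equiv\sup_{\theta\in[r_L,r_H]}E_\theta\sum_{n=1}^N(r_n-\theta)^2\quad\text{under honest licensing}, \tag{Eq 2.2}$$

where $E_\theta$ takes the FRAND rate to be $\theta$. A sequence of rules is *accurate* if $M/N\to0$. All limits are as $N\to\infty$, with the other primitives fixed unless stated otherwise.

The simplest accurate rule is the *averaging rule*, which awards

$$a_n=\Big(1-\frac1n\Big)r_{n-1}+\frac{y_n}{n},\quad\text{truncated to }[r_L,r_H].$$

Truncation cannot increase the distance to $\theta$. Honest licensing therefore gives $n^2E_\theta(r_n-\theta)^2\le(n-1)^2E_\theta(r_{n-1}-\theta)^2+\tau^2$, and so

$$E_\theta(r_n-\theta)^2\le\tau^2/n,\qquad M\le\tau^2(1+\log N). \tag{Eq 2.3}$$

This is the case for a market test: licenses pool evidence that no court has seen.

## 3. Benchmark: NLNC Prohibited

Suppose that chip supply cannot be interrupted and that a maker bears no other cost of litigating, so that $\lambda=0$. Qualcomm can still pay funds. Part (i) shows that funds alone can be contained. Part (ii) shows that leverage can be contained too, if the court gives up accuracy.

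**Proposition 1 (Enforcement).** *Assume (A1)–(A3). There is a constant $\bar\phi$, independent of $N$ and $r^F$, such that the following hold for $\phi\ge\bar\phi$.*

*(i) If $\lambda=0$, there are rules with $M=O(\log N)$ under which every equilibrium satisfies*

$$E\,\frac1N\sum_n(r_n-r^F)^2=O(N^{-1/2}).$$

*(ii) If $\lambda>0$, there are rules with $M/N\le\lambda^2+o(1)$ under which every equilibrium satisfies $ES\le3\lambda+o(1)$.*

*In both cases the rules do not depend on $r^F$.*

The court awards its current estimate when the file is favorable to Qualcomm, and subtracts slightly more than $\lambda$ when it is not. An unfavorable file then shows up as a low rate unless Qualcomm pays a fund to hide it. When $\lambda=0$, the subtraction can be so small that it costs almost nothing in accuracy.

## 4. No-License, No-Chips

Now let $\lambda>0$. The averaging rule fails even without funds. If Qualcomm always demands $a_n+\lambda$, then until the truncation first binds,

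$$r_n=\frac{y_1+\dots+y_n}{n}+\frac{n+1}{2}\,\lambda .$$

A court could notice this drift, so the question is whether a better rule escapes the problem. For $s>0$ and $0<u<1$, define

$$\gamma_u(s)\equiv\frac{F(F^{-1}(u)+s)-u}{u(1-u)},\qquad \Gamma(s)\equiv\sup_{0<u<1}\gamma_u(s). \tag{Eq 4.1}$$

Set $\gamma_u(s)=0$ for $s\le0$. To interpret these, consider a cutoff below which a share $u$ of files should fall if the prevailing rate is FRAND. The numerator is the additional share that falls below it when that rate contains a surcharge $s$. The denominator is the variance of the test's outcome when there is no surcharge.

For logistic evidence, $F(z)=1/(1+e^{-z/\sigma})$, substitution gives

$$\gamma_u(s)=\frac{e^{s/\sigma}-1}{1+(e^{s/\sigma}-1)u},\qquad\Gamma(s)=e^{s/\sigma}-1. \tag{Eq 4.2}$$

For normal evidence $\Gamma$ is infinite. I therefore also use $\Gamma_\eta(s)\equiv\sup_{\eta\le u<1}\gamma_u(s)$, which is at most $1/\eta$.

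**Proposition 2 (Imitation).** *Assume (A1)–(A3) and $\lambda>0$. Fix any $N$, any rule, and any $s\in(0,r_H-r^F]$. Qualcomm has a strategy under which no maker litigates, $(r_1,\dots,r_N)$ has exactly the distribution it has under honest licensing at the FRAND rate $r^F+s$, and*

$$EK\le\Gamma(s)\,\frac{M}{\lambda^2}. \tag{Eq 4.3}$$

*For every $\eta\in(0,1)$, the same strategy satisfies*

$$EK\le N\,F(F^{-1}(\eta)+s)+\Gamma_\eta(s)\,\frac{M}{\lambda^2}. \tag{Eq 4.4}$$

*In particular, $EK/N\to0$ along every accurate sequence of rules.*

No statistical examination of these licenses can distinguish the surcharge from a more valuable patent portfolio. The bounds also hold for finite $N$. With logistic evidence and a root mean squared error of $\lambda/10$, funds to 5 percent of makers on average sustain a surcharge of $\sigma\log6$, about one standard deviation of a file, provided it is within the court's range.

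**Proposition 3 (Failure of Every Accurate Market Test).** *Assume (A1)–(A3) and $\lambda>0$, and fix any $\phi\ge0$. Along every accurate sequence of rules and every sequence of equilibria,*

$$E\,\frac1N\sum_n(r_n-r^M)^2\to0,\qquad E\,\frac1N\sum_nD_n\to0,\qquad \phi\,\frac{EK}{N}\to0.$$

*If $\Gamma(r^M-r^F)<\infty$, all three quantities are $O(M/N)$.*

Propositions 1 and 3 isolate the effect of NLNC. Hold fixed the rule and the penalty of Proposition 1(i). At $\lambda=0$ the limiting surcharge is zero. At every $\lambda>0$ permitted by (A2), it is $r^M-r^F$. Yet no unfunded maker pays more than $\lambda$ above what the court would award it. When leverage is small, nearly all of the surcharge is carried by the court's own benchmark.[2]

Yi's linear model translates this into chip prices.

**Corollary 1.** *Let demand be $q^i=[(1-d)A-p_i+dp_j]/(1-d^2)$, with $0<d<1$ and common marginal cost $c<A$. Suppose $R+\lambda<\frac{2+d}{2(1+d)}(A-c)$, so that the chip equilibrium is interior. Under the hypotheses of Proposition 3, the average royalty-inclusive prices of Qualcomm and Intel converge in probability to*

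$$\frac{A+c}{2}+\frac{d(1-d)}{8+d^2}(A-c)\qquad\text{and}\qquad\frac{A+c}{2}+\frac{(1-d)(4+d^2)}{2(8+d^2)}(A-c).$$

*Both exceed the price $(A+c)/2$ that the two firms would charge after merging.*

These are the familiar prices that arise when an integrated supplier freely chooses its rival's input price (see Arya, Mittendorf, and Sappington 2008). The point here is that they arise under a FRAND commitment that every maker can take to court.

[2] Suppose the court can verify some leverage $\lambda_0<\lambda$, and measures its error for a licensor who signs at some function of the file and record not exceeding $a_n+\lambda_0$. The proofs of Propositions 2 and 3 apply to that function, with $\lambda-\lambda_0$ in place of $\lambda$. What matters is the leverage that the court does not deduct.

## 5. The Best a Court Can Do

Proposition 3 fixes the penalty while the court's mean squared error vanishes. I now ask exactly how much protection a given tolerance for error can buy.

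*Error Budget.* The court accepts a total squared error $M_N$, where

$$M_N/\log N\to\infty,\qquad M_N/N\to0. \tag{A4}$$

The first condition allows somewhat more error than the averaging rule commits. The second is accuracy. Call a sequence of rules *admissible* if its error is at most $M_N$ for all large $N$, and put $m\equiv M_N/\lambda^2$.

The best rule is an *audit rule*, a form of review strategy (Radner 1985). It has three stages.

1. The court uses the averaging rule to form a provisional rate $b$.
2. For a vanishing share of makers, it awards one of two rates that differ by just over $\lambda$. The lower rate applies when the file falls below roughly the $u$-quantile implied by $b$.
3. If low rates were no more frequent than expected, up to a small margin, the court adopts $b$ for the remaining makers. If they were too frequent, or once a later license exceeds $b$, it awards zero.

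The Appendix gives the parameters. To pass the audit with an inflated $b$, Qualcomm must pay a fund for each excess low file. This makes Proposition 2 sharp.

**Proposition 4 (The Number of Funds).** *Assume (A1)–(A4) and $\lambda>0$. Fix $s\in(0,r_H-r^F]$.*

*(i) Under every admissible sequence, Qualcomm can make $S\to s$ in probability with $EK\le\Gamma(s)m$. Conversely, for each $g<\Gamma(s)$ there are an $s'<s$ and an admissible sequence, independent of $r^F$, under which*

$$\Pr(S\ge s'\text{ and }K\le gm)\to0$$

*uniformly over Qualcomm's strategies.*

*(ii) Suppose the errors are normal, and let $\ell\equiv\sqrt{2\log(N/m)}$. Under every admissible sequence, Qualcomm can make $S\to s$ in probability with $EK\le m\exp\{(s/\tau+o(1))\ell\}$. Conversely, there is an admissible sequence, independent of $r^F$ and $s$, under which, for every $s'\in(0,s)$,*

$$\Pr\big(S\ge s\text{ and }K\le m\exp\{s'\ell/\tau\}\big)\to0$$

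*uniformly over strategies.*

With logistic evidence, (Eq 4.2) shows that one audit, with $u$ near zero, is best against all surcharges at once. The equilibrium can then be solved. Let the penalty $\phi_N$ vary with $N$, and suppose that

$$\frac{\phi_NM_N}{N\lambda^2}\to x\in[0,\infty).$$

Define

$$W\equiv\max_{0\le s\le R-r^F}\Big\{\Pi(r^F+s)-x\,(e^{s/\sigma}-1)\Big\}.$$

The maximizer $s^*$ is zero if $x\ge\sigma\Pi'(r^F)$. Otherwise it is the unique solution of

$$\sigma\,\Pi'(r^F+s^*)=x\,e^{s^*/\sigma}. \tag{Eq 5.1}$$

**Proposition 5 (The Equilibrium Surcharge under the Best Rule).** *Assume (A1)–(A4), $\lambda>0$, logistic evidence, and penalties as above.*

*(i) Under every admissible sequence, Qualcomm's equilibrium profit per maker is at least $W-o(1)$.*

*(ii) There is an admissible sequence, independent of $r^F$, of demand, and of the penalty, under which equilibrium profit per maker tends to $W$. Under it, every sequence of equilibria satisfies*

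$$E\,\frac1N\sum_n(r_n-r^F-s^*)^2\to0.$$

*(iii) Some admissible sequence drives the expected equilibrium surcharge to zero if and only if*

$$x\ge\sigma\,\Pi'(r^F).$$

To first order, the smallest penalty that enforces the FRAND rate is therefore

$$\phi^*=\sigma\,\Pi'(r^F)\times\frac{\lambda^2}{M_N/N}.$$

Doubling chip leverage quadruples this penalty. So does halving the root mean squared error that the court tolerates. The factor $\Pi'(r^F)$ links the result to chip competition: it includes both Qualcomm's additional royalty income and its gain from raising Intel's cost (Yi 2026, proof of Proposition 3). A fixed penalty gives $x=0$, and (Eq 5.1) returns the unconstrained royalty.

## 6. Direct Evidence

So far, files reach the court only through litigation, which Qualcomm can avoid. Suppose instead that $J$ additional independent files are published before licensing begins. Rules may depend on them, and (Eq 2.2) averages over them.

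**Proposition 6.** *Assume (A1)–(A3) and $\lambda>0$.*

*(i) If $J$ is fixed, the three limits in Proposition 3 still hold for every accurate sequence and every fixed $\phi$.*

*(ii) If $J\to\infty$ and $\phi$ is a constant exceeding $R\max|\Pi'|$, awarding the truncated mean of the published files is accurate, and every equilibrium has $ES\le\lambda+o(1)$.*

With a fixed penalty, then, an accurate court can confine the surcharge only when it has enough direct evidence to be accurate without the licenses.

## 7. Concluding remarks

The established-royalty argument reasons that many sophisticated firms accepted the rate, that most received nothing in return, and that none went to court. Proposition 2 produces all three facts at any surcharge within the court's range. Proposition 3 shows that Qualcomm profits from inflating the record all the way to its unconstrained royalty. This confirms Yi's conjecture within the model, and it explains why the funds can be selective. Leverage handles the ordinary negotiation, and funds handle the few in which the evidence would have mattered.

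The analysis has limits. Royalties are per handset, makers do not compete with one another, Qualcomm makes all offers, and the rate-setting court does not learn who received funds. Apart from Proposition 2, the results are asymptotic. They do not measure the surcharge Qualcomm actually obtained.

On the other hand, the proofs use chip supply only through (Eq 2.1). They apply equally when $\lambda$ comes from a threatened injunction or from unreimbursed litigation costs, provided the licensor can make payments that the court does not see.

## Appendix: Proofs

Let $L\equiv\max|\Pi'|$, and choose $0<\beta\le\bar\beta$ with $2\beta\le-\Pi''\le2\bar\beta$. Two facts hold under every strategy, whether or not trials occur. An unfunded maker has $r_n\le a_n+\lambda$. Qualcomm's profit is at most $\sum_n[\Pi(r_n)-D_n]-\phi K$.

*Proof of Proposition 1.* Put $w\equiv\lambda+(r_L-\lambda)/\sqrt N$, so that $\lambda<w\le r_L$. At the FRAND rate $\theta$, a file exceeds $r_L$ with probability $F(\theta-r_L)$. This has slope at least $f(R)$ on $[r_L,r_H]$. Let $\psi:[0,1]\to[r_L,r_H]$ be its inverse, extended by constants at both ends. Then $\psi$ is nondecreasing and Lipschitz with constant $C_0\equiv1/f(R)$.

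Block $j\ge0$ consists of the makers with $2^j\le n<2^{j+1}$. In block $j$, the court awards $b_j$ if $y_n>r_L$ and $b_j-w$ otherwise. Here $b_0=r_L$ and

$$b_{j+1}=\psi(\text{share of block }j\text{ with }r_n\ge b_j).$$

Define $\hat b_0=r_L$, and define $\hat b_{j+1}$ in the same way from the share with $y_n>r_L$. Write $\hat b(n)$ for the value in maker $n$'s block. For $n$ in block $j+1$,

$$E_\theta(\hat b(n)-\theta)^2\le C_0^2\,2^{-j}/4\le C_0^2/n.$$

Hence $\sum_nE_\theta(\hat b(n)-\theta)^2=O(\log N)$ and $\sum_nE_\theta|\hat b(n)-\theta|=O(\sqrt N)$.

Under honest licensing, $b_j=\hat b_j$ and $|r_n-\theta|\le w+|\hat b(n)-\theta|$. Thus $\sqrt M\le w\sqrt N+O(\sqrt{\log N})$, which gives both claims about $M$. Honest licensing is also available to Qualcomm, and it earns at least

$$N\Pi(r^F)-LN\lambda-O(\sqrt N). \tag{Eq A.1}$$

Now take any strategy, and let $K_j$ count the funds in block $j$. An unfunded maker with $y_n\le r_L$ has $r_n\le b_j-w+\lambda<b_j$. Therefore $b_{j+1}\le\hat b_{j+1}+C_0K_j2^{-j}$. Block $j+1$ has at most $2^{j+1}$ members. Its unfunded members pay at most $b_{j+1}+\lambda$, and its funded members at most $R$. With $C_1\equiv2C_0+R$, summing gives

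$$N\,ES\le N\lambda+C_1EK+O(\sqrt N). \tag{Eq A.2}$$

By concavity, expected profit is at most

$$N\Pi(r^F)+\Pi'(r^F)N\,ES-\beta E\sum_n(r_n-r^F)^2-\phi EK,$$

where $0<\Pi'(r^F)\le L$. Set $\bar\phi\equiv2LC_1$. Substituting (Eq A.2) and comparing with (Eq A.1), every equilibrium satisfies

$$\beta E\sum_n(r_n-r^F)^2+LC_1EK\le2LN\lambda+O(\sqrt N).$$

For $\lambda=0$ this proves (i). For $\lambda>0$ it gives $C_1EK\le2N\lambda+O(\sqrt N)$, and (Eq A.2) proves (ii). ■

*Proof of Proposition 2.* Let $\theta\equiv r^F+s$. Fix $n$ and a record $h_n$. Let $H$ and $\tilde H$ be the distribution functions of $a_n(y_n,h_n)$ when the file is centered at $r^F$ and at $\theta$, respectively. Let $Q$ and $\tilde Q$ be their quantile functions. Put

$$\kappa\equiv\sup_z\,[H(z)-\tilde H(z+\lambda)]\in[0,1].$$

By right-continuity, the supremum can be taken over rational $z$, so $\kappa$ is measurable in $h_n$.

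*Step 1: the strategy.* I use the shifted quantile coupling (see Rüschendorf 1982). After seeing the file, Qualcomm draws $\xi$ uniformly from $[H(a_n-),H(a_n)]$. Given the past, $\xi$ is uniform on $(0,1)$, and $Q(\xi)=a_n$ almost surely. Qualcomm offers

$$r_n=\tilde Q\big((\xi-\kappa)\bmod1\big),$$

with the smallest fund that secures acceptance.

Given the past, $r_n$ has distribution $\tilde H$. By induction, the whole record has the law of honest licensing at $\theta$.

If $\xi>\kappa$, then $\tilde H(a_n+\lambda)\ge H(a_n)-\kappa\ge\xi-\kappa$. Hence $r_n\le a_n+\lambda$, and no fund is needed. The conditional probability of a fund is therefore at most $\kappa$.

*Step 2: bounding $\kappa$.* Fix $z$, and set $u\equiv\tilde H(z)$ and $v\equiv1-\tilde H(z+\lambda)$. Then $u+v\le1$. If $u=0$, then $H(z)=0$ because $f>0$. If $u=1$, then $\tilde H(z+\lambda)=1$. In both cases $H(z)-\tilde H(z+\lambda)\le0$, so suppose $0<u<1$.

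By log-concavity, $f(y-r^F)/f(y-\theta)$ is nonincreasing in $y$. By the Neyman–Pearson lemma, among sets of files with probability $u$ under $\theta$, a lower half-line has the largest probability under $r^F$. Thus

$$H(z)\le F(F^{-1}(u)+s)=u+\rho(1-u),\qquad\rho\equiv u\,\gamma_u(s)\in[0,1].$$

Since $1-u-v\ge0$ and $\rho\le1$,

$$H(z)-\tilde H(z+\lambda)\le\rho(1-u)-(1-u-v)\le\rho v=\gamma_u(s)\,uv.$$

Let $V_n$ be the variance of $\tilde H$. Two independent draws from $\tilde H$ differ by more than $\lambda$ with probability at least $2uv$. Their expected squared difference is $2V_n$. Hence $uv\le V_n/\lambda^2$, and

$$\kappa\le\Gamma(s)V_n/\lambda^2.$$

For $u<\eta$ one can instead use $H(z)\le F(F^{-1}(\eta)+s)$. This gives

$$\kappa\le F(F^{-1}(\eta)+s)+\Gamma_\eta(s)V_n/\lambda^2.$$

*Step 3: summing.* The record has the honest law at $\theta$, and $V_n$ is the conditional variance of $r_n$. Therefore $\sum_nEV_n\le\sum_nE(r_n-\theta)^2\le M$. This proves (Eq 4.3) and (Eq 4.4). For the last claim, divide (Eq 4.4) by $N$, let $N\to\infty$, and then let $\eta\to0$. ■

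*Proof of Proposition 3.* Apply Proposition 2 with $s=r^M-r^F$, and let $k$ be that strategy's expected number of funds. The strategy earns at least $N\Pi(r^M)-\bar\beta M-(\phi+\bar D)k$. Any strategy earns at most

$$N\Pi(r^M)-\beta E\sum_n(r_n-r^M)^2-E\sum_nD_n-\phi EK.$$

Every equilibrium therefore satisfies

$$\beta E\sum_n(r_n-r^M)^2+E\sum_nD_n+\phi EK\le\bar\beta M+(\phi+\bar D)k+1.$$

The right side is $o(N)$ by Proposition 2. If $\Gamma(s)<\infty$, it is $O(M+1)$. Finally, $M$ is bounded away from zero. The first award depends only on $y_1$, so its expected squared errors at $r_L$ and $r_H$ sum to at least $\frac12(r_H-r_L)^2\int\min\{f(y-r_L),f(y-r_H)\}\,dy>0$. ■

*Proof of Corollary 1.* Yi (2026, proof of Proposition 4) shows that, in the interior range,

$$p_1(r)=c+\frac{(1-d)(A-c)}{2-d}+\frac{3d\,r}{4-d^2},\qquad p_2(r)=c+\frac{(1-d)(A-c)}{2-d}+\frac{(2+d^2)r}{4-d^2},$$

$$\Pi(r)-\Pi(0)=\frac{r\,[(8+d^3)(A-c)-(8+d^2)r]}{(4-d^2)^2}.$$

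Hence $r^M=(8+d^3)(A-c)/[2(8+d^2)]$. Prices are affine in $r$, so Proposition 3 implies that their averages converge to $p_1(r^M)$ and $p_2(r^M)$. Substitution gives the stated values. A merged firm maximizes $\sum_i(p_i-c)q^i$ and sets $p_1=p_2=(A+c)/2$. ■

*The audit rule.* Assume (A4) and $\lambda>0$. Choose $u=u_N\in(0,\frac12]$ with $uN/m\to\infty$, and set

$$\epsilon\equiv\max\Big\{m^{-1/7},\Big(\frac{\log N}{m}\Big)^{1/3}\Big\},\quad n_0\equiv\Big\lceil\frac N{\sqrt m}\Big\rceil,\quad T\equiv\Big\lfloor\frac{(1-\epsilon)m}{u(1-u)}\Big\rfloor,\quad w\equiv\lambda\sqrt{1+\epsilon/2}.$$

Then $\epsilon\to0$, $\epsilon^2m/\log N\to\infty$, and $n_0+T=o(N)$. For large $N$,

$$m/2\le Tu\le2m,\qquad Tu(1-u)\ge(1-2\epsilon)m. \tag{Eq A.3}$$

*Stage 1.* Use the averaging rule for the first $n_0$ makers. Let $b$ be $r_{n_0}$ truncated to $[r_L,r_H]$.

*Stage 2.* For the next $T$ makers, call a file *adverse* if $y_n\le b-\epsilon+F^{-1}(u)$. Award $b-(1-u)w$ on an adverse file and $b+uw$ otherwise. The record *passes* if at most $(1+\epsilon)Tu$ of these makers' rates are below $b+uw$.

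*Stage 3.* Award $b$ if the record passed and no earlier Stage 3 rate exceeded $b$. Otherwise award zero.

By (A2), all awards lie in $[0,R]$ for large $N$.

**Lemma 1.** *The audit rules are admissible. Moreover, there is a sequence $\delta\to0$ such that, for large $N$, every $r^F$, and every strategy,*

$$K\ge m\,\big[(1-\delta)\,\gamma_u(S-\delta)-\delta\big] \tag{Eq A.4}$$

*with probability at least $1-\delta$.*

*Proof of Lemma 1. Admissibility.* Consider honest licensing at $\theta$. By (Eq 2.3), Stage 1 contributes $O(\log N)$ to the error, and $E_\theta(b-\theta)^2\le\tau^2\sqrt m/N$.

Let $X\equiv E_\theta\sum_{n>n_0}(r_n-b)^2$. The event $b>\theta+\epsilon$ has probability at most $\tau^2\sqrt m/(N\epsilon^2)$. It contributes at most $R^2\tau^2\sqrt m/\epsilon^2=O(m^{11/14})$ to $X$.

Given $b\le\theta+\epsilon$, files are adverse independently with some probability $p\le u$. Since $u\le\frac12$, Stage 2 contributes

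$$Tw^2\,[\,p(1-u)^2+(1-p)u^2\,]\le Tw^2u(1-u)\le(1-\epsilon/2)M_N.$$

By the Chernoff bound, the record fails with probability at most $\exp(-\epsilon^2Tu/3)$. If it passes, all Stage 3 rates equal $b$. Stage 3 therefore contributes at most $NR^2\exp(-\epsilon^2m/6)=o(1)$.

Thus $X\le(1-\epsilon/2)M_N+O(m^{11/14})$. By Minkowski's inequality, Stages 2 and 3 have total squared error at most $(\sqrt X+\tau m^{1/4})^2=X+O(m^{3/4})$. Uniformly in $\theta$, the error is at most

$$(1-\epsilon/2)M_N+O(m^{11/14}+\log N).$$

Because $\epsilon m\ge m^{6/7}$ and $\epsilon m/\log N\to\infty$, this is below $M_N$ for large $N$.

*The bound on funds.* Put $\alpha\equiv R(n_0+2T+1)/N$ and

$$\delta\equiv\max\{4\epsilon,\ \epsilon+\alpha,\ 2/(\epsilon^2m)\}.$$

Let $Z$ be the number of adverse files. Whatever the strategy, $Z$ is binomial given Stage 1, with $T$ trials and success probability

$$p=F\big(F^{-1}(u)+b-\epsilon-r^F\big).$$

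By Chebyshev's inequality, the event that $p\ge u$ and $Z<(1-\epsilon)Tp$ has probability at most $1/(\epsilon^2Tu)\le\delta$. I show that (Eq A.4) holds outside this event.

It is immediate if $S\le\delta$. If $K\ge T$, it follows from (Eq A.3) and $\gamma_u\le1/[u(1-u)]$. So suppose $S>\delta$ and $K<T$.

Set aside the makers in Stages 1 and 2, the funded makers, and the first Stage 3 maker whose rate exceeds $b$. Together they contribute at most $\alpha$ to the average rate. If the record failed, every other maker pays at most $\lambda<r^F$. Then $S\le\alpha<\delta$, a contradiction. So the record passed, and every other maker pays at most $\max\{b,\lambda\}=b$. Hence $S\le b-r^F+\alpha$, which gives $b-\epsilon-r^F\ge S-\delta>0$ and

$$p\ge u+u(1-u)\gamma_u(S-\delta).$$

An unfunded maker with an adverse file pays at most $b-(1-u)w+\lambda<b+uw$. Passing therefore requires

$$K\ge Z-(1+\epsilon)Tu\ge(1-\epsilon)Tu(1-u)\gamma_u(S-\delta)-2\epsilon Tu.$$

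By (Eq A.3), the right side is at least $m[(1-3\epsilon)\gamma_u(S-\delta)-4\epsilon]$. This proves (Eq A.4). ■

*Proof of Proposition 4.* (i) The strategy of Proposition 2 has $E(S-s)^2\le M_N/N\to0$ and satisfies (Eq 4.3).

For the converse, note that $f$ is symmetric and single-peaked, so $f(z+t)\le f(-z+t)$ for $z,t\ge0$. Integrating over $t\in[0,s]$ gives $\gamma_u(s)\le\gamma_{1-u}(s)$ for $u\ge\frac12$. By continuity, there are then a fixed $u\le\frac12$ and an $s'\in(0,s)$ with $\gamma_u(s')>g$. Use the audit rule with this $u$. For large $N$, (Eq A.4) and $S\ge s'$ imply $K>gm$. Lemma 1 gives the claim.

(ii) Let $\Lambda_s(u)\equiv F(F^{-1}(u)+s)/u\ge1$. It is nonincreasing in $u$ because $F$ is log-concave. The normal tail formula $F(z)\sim\tau^2f(z)/|z|$, as $z\to-\infty$, gives

$$\log\Lambda_s(u)\sim(s/\tau)\sqrt{2\log(1/u)}\quad\text{as }u\to0.$$

For $u\le\frac12$, $\gamma_u(s)\le2\Lambda_s(u)$. For $u>\frac12$, $\gamma_u(s)\le2$. Thus $\Gamma_\eta(s)\le2\Lambda_s(\eta)$. Taking $\eta=m/N$ in (Eq 4.4) yields $EK\le3m\Lambda_s(m/N)$, which is the upper bound.

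For the converse, use the audit rule with $u=(m/N)\log(N/m)$, and fix $s''\in(s',s)$. For large $N$, $S\ge s$ implies

$$\gamma_u(S-\delta)\ge\Lambda_{s''}(u)-1=\exp\{(s''/\tau+o(1))\ell\}.$$

Lemma 1 again gives the claim. ■

*Proof of Proposition 5.* (i) Note that $s^*\le r^M-r^F$. Let Qualcomm use the strategy of Proposition 2 for $s^*$, or license honestly if $s^*=0$. By (Eq 4.2) and (Eq 4.3), its expected profit per maker is at least

$$\Pi(r^F+s^*)-L\sqrt{M_N/N}-(\phi_N+\bar D)(e^{s^*/\sigma}-1)\frac mN,$$

which tends to $W$.

(ii) Use the audit rule with $u=\sqrt{m/N}$, and write $s^+\equiv\max\{s,0\}$. By (Eq 4.2), $\gamma_u(s)\to e^{s^+/\sigma}-1$ uniformly on bounded sets. Since $K\ge0$ and $|S|\le R$, Lemma 1 gives, uniformly over strategies,

$$EK/m\ge E\big(e^{S^+/\sigma}-1\big)-o(1).$$

Expanding $\Pi$ around the average rate gives

$$\frac1N\sum_n\Pi(r_n)\le\Pi(r^F+S)-\frac\beta N\sum_n(r_n-r^F-S)^2.$$

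On $[-r^F,R-r^F]$, the function $\Psi(s)\equiv\Pi(r^F+s)-x(e^{s^+/\sigma}-1)$ is maximized at $s^*$, and $\Psi(s)+\beta s^2$ is concave. Hence $\Psi(S)\le W-\beta(S-s^*)^2$. Combining the three inequalities with $\phi_Nm/N\to x$, expected profit per maker is at most

$$W-\beta\,E\,\frac1N\sum_n(r_n-r^F-s^*)^2+o(1).$$

Together with (i), this proves both claims.

(iii) If $x\ge\sigma\Pi'(r^F)$, then $s^*=0$ and (ii) applies. Otherwise $W>\Pi(r^F)$. By concavity, expected profit per maker is at most $\Pi(r^F)+\Pi'(r^F)ES$. Part (i) then gives, under every admissible sequence,

$$\liminf ES\ge\frac{W-\Pi(r^F)}{\Pi'(r^F)}>0.\qquad\blacksquare$$

*Proof of Proposition 6.* (i) Let $Y$ be the vector of published files. Let $M(Y)$ be the conditional expectation of $\sum_n(r_n-r^M)^2$ given $Y$, under honest licensing at $r^M$. Then $0\le M(Y)/N\le R^2$ and $E_{r^M}M(Y)/N\to0$. The laws of $Y$ under $r^F$ and $r^M$ are mutually absolutely continuous and do not depend on $N$. Hence $E_{r^F}M(Y)/N\to0$ as well.

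Given $Y$, let Qualcomm imitate $r^M$. The proof of Proposition 2 uses the error only at the imitated rate. For fixed $\eta$, both (Eq 4.4) and the profit bound in the proof of Proposition 3 are affine in that error. Averaging over $Y$ replaces $M$ by $E_{r^F}M(Y)=o(N)$, and the three limits follow as before.

(ii) The award has mean squared error at most $\tau^2/J$, so the rule is accurate. It does not depend on the record. Replacing a funded license by an unfunded license at the award therefore raises profit by at least $\phi-LR>0$ and leaves all later opportunities unchanged. In equilibrium, then, $EK\le1/(\phi-LR)$, and

$$ES\le\lambda+\tau/\sqrt J+R\,EK/N=\lambda+o(1).\qquad\blacksquare$$
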